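# Strong Consistency of Linear Smoothers with Integrable Errors: The Role of the Order of the Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observations $Y_i=g(x_i)+\varepsilon_i$ are taken along a nonrandom sequence in $[0,1]^p$, and a continuous $g$ is estimated by $g_n(x)=\sum_{i\le n}w_{ni}(x;x_1,\dots,x_n)Y_i$ with Borel weights. We ask whether one rule for the weights can be strongly consistent for all dense designs and all i.i.d. errors with mean zero, no higher moment being assumed. Such a rule exists, and it even converges uniformly. But every such rule must use the order in which the observations arrive. A rule that ignores the order fails, at any prescribed point, for some equidistributed design of distinct points and some integrable error law. For rules that are rate optimal over Lipschitz functions we find the exact cost of ignoring the order: the first moment condition must be replaced by $E|\varepsilon|\log^+|\varepsilon|<\infty$.

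*AMS subject classifications:* Primary 62G08, 62G20; Secondary 60F15.

*Key words and phrases:* fixed design, linear smoother, strong law of large numbers, universal consistency, permutation invariance.

## 1. INTRODUCTION

Let $A=[0,1]^p$ and let $x_1,x_2,\dots$ be a nonrandom sequence in $A$, called the *design*. We observe

$$Y_i=g(x_i)+\varepsilon_i,\qquad i=1,2,\dots,\tag{1.1}$$

where the errors are independent with mean zero. A *rule* is a family of real Borel functions $w_{ni}(x)=w_{ni}(x;x_1,\dots,x_n)$, $1\le i\le n$. It defines the linear smoother

$$g_n(x)=\sum_{i=1}^n w_{ni}(x)Y_i.\tag{1.2}$$

Georgiev [3] studied (1.2) for general weights and triangular designs. His weak law needs only a first moment of the errors, while his almost sure results need more. Kolmogorov's strong law suggests a question. Can the weights be chosen, once and for all, so that a first moment gives almost sure convergence on every dense design?

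For i.i.d. random designs, consistency at almost every point under a first moment is known. Algoet and Györfi [1] obtained strong consistency for modified estimates, and Walk obtained it for recursive estimates [12] and for the ordinary nearest neighbor estimate [13]. Apart from the breaking of ties, the last estimate ignores the order of the sample. For arbitrary designs, Kulkarni, Posner and Sandilya [6] constructed estimates that are consistent in mean square at the next design point. Linke et al. [7] proved uniform consistency in probability when a univariate design is merely dense. Both of these works assume second moments.

We show that the answer to the question is yes, but only for rules of a kind seldom used with fixed designs. Call a rule *symmetric* if permuting $x_1,\dots,x_n$ permutes the weights in the same way, so that $g_n$ depends only on the unordered sample. Nadaraya–Watson, local polynomial, spline and kernel ridge estimates are symmetric whenever their tuning depends only on $x$ and the unordered design. With i.i.d. errors the order carries no information about $g$. Nevertheless, our main result (Theorem 3) shows that no symmetric rule has the desired property, even on equidistributed designs. It allows weights of any sign and size. We know of no earlier result that separates symmetric linear smoothers from general ones in this way.

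The results are stated in Section 2 and proved in Section 3.

## 2. RESULTS

A design is *dense* if its points are dense in $A$. It is *equidistributed* if the fraction of $x_1,\dots,x_n$ in each box tends to the volume of the box. The *cubes of level $j$* are the $2^{jp}$ half-open dyadic cubes of side $2^{-j}$ that partition $A$, with the upper faces of $A$ included. We write $\mathcal L$ for the class of functions on $A$ that are bounded by 1 and have Lipschitz constant at most 1.

In the positive results the errors need not be identically distributed. As in [3], we assume

$$\sup_iP\{|\varepsilon_i|>t\}\le P\{|\varepsilon|>t\}\quad(t>0),\qquad E|\varepsilon|<\infty.\tag{2.1}$$

List the dyadic cubes by increasing level as $C_0=A,C_1,C_2,\dots$. Let $I_k$ consist of the first $2^k$ indices $i$ with $x_i\in C_k$. Define $g_n(x)$ as the mean of $Y_i$ over $I_k$, where $C_k$ is the smallest cube that contains $x$ and at least $2^k$ of the first $n$ design points.

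**THEOREM 1.** *Let the design be dense and assume (2.1). For the rule just defined, with probability one, $g_n(x)\to g(x)$ simultaneously at all continuity points of $g$, and the convergence is uniform on $A$ if $g$ is continuous.*

This rule uses a different sample size in every cube, so its resolution improves slowly. For uniform convergence under a first moment this cannot be avoided. Put

$$b_n=\sup_{g\in\mathcal L}\sup_{x\in A}|Eg_n(x)-g(x)|.$$

**THEOREM 2.** *Fix a rule and a design. If $\sup_x|g_n(x)-Eg_n(x)|\to0$ in probability for all i.i.d. symmetric integrable errors, then*

$$\liminf_{n\to\infty}\,(\log n)^{1/p}\,b_n>0.$$

*The rule of Theorem 1 has $b_n=O((\log n)^{-1/p})$ on every design with box discrepancy $O(n^{-\tau})$, $\tau>0$.*

The rule of Theorem 1 is not symmetric, since it keeps the first arrivals in each cube. We now come to the main result.

**THEOREM 3.** *Fix $x\in A$. Let a symmetric rule satisfy $Eg_n(x)\to g(x)$ for every continuous $g$ and every equidistributed design of distinct points. Then there are such a design and a symmetric integrable law such that, for i.i.d. errors with this law and every $g$,*

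$$\limsup_{n\to\infty}|g_n(x)|=\infty\qquad\text{with probability }1.\tag{2.2}$$

The hypothesis is just consistency in the absence of noise. We therefore have the following consequence.

**COROLLARY.** *No symmetric rule is strongly consistent at a given point for all continuous $g$, all equidistributed designs of distinct points, and all i.i.d. errors with mean zero.*

Walk's theorem [13] concerns almost every $x$. Its analogue for dense fixed designs also fails.

**THEOREM 4.** *Let a symmetric rule satisfy $Eg_n\to g$ almost everywhere for every continuous $g$ and every dense design. Then there are a dense design, with repeated points, and i.i.d. symmetric integrable errors such that (2.2) holds for almost every $x$ and every $g$.*

We next determine how much integrability symmetry costs. Let $N_n(x,r)$ be the number of $i\le n$ with $\|x_i-x\|\le r$. Fix integers $0=k_0<k_1<\cdots$, and put

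$$m_j=2^{k_j},\qquad J(t)=\#\{j:m_j\le t\}.$$

Let $j_n$ be the largest $j$ with $N_n(x,2^{-j})\ge m_j$. Define two estimates from the observations within distance $2^{-j_n}$ of $x$:

- $\bar g_n(x)$ is the mean of all of them;
- $\tilde g_n(x)$ is the mean of the first $m_{j_n}$ of them.

Both are zero if there is no such $j$. The rule $\bar g_n$ is symmetric.

For errors of unit variance, the maximal mean square error over $\mathcal L$ is

$$R_n(x)=\sup_{g\in\mathcal L}[Eg_n(x)-g(x)]^2+\sum_{i=1}^nw_{ni}^2(x).$$

Let $R_n^*(x)$ be its infimum over all weight vectors. A rule is *rate optimal at $x$*, on a given design, if $R_n(x)=O(R_n^*(x))$.

**THEOREM 5.** *Let the design be dense, let $g$ be continuous at $x$, and assume (2.1).*

(i) *$\tilde g_n(x)\to g(x)$ with probability 1.*

(ii) *If $E|\varepsilon|J(|\varepsilon|)<\infty$, then $\bar g_n(x)\to g(x)$ with probability 1.*

(iii) *If $m_j=4^j$, both rules satisfy $R_n(x)\le32R_n^*(x)$ for all $n$, and the condition in (ii) is equivalent to $E|\varepsilon|\log^+|\varepsilon|<\infty$.*

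*Remark.* Given any nondecreasing $\psi\ge0$ tending to infinity, the $k_j$ can be chosen so that $J\le1+\psi$. Thus one symmetric rule serves all errors with $E|\varepsilon|\psi(|\varepsilon|)<\infty$. In particular, the error laws in Theorems 3 and 4 must depend on the rule.

For rate optimal rules the logarithm is necessary, and a single design shows this. Let $\Gamma_j$ be the set of centers of the cubes of level $j$. The *refined grid design* passes through $\Gamma_1$ sixteen times, through $\Gamma_2$ $16^2$ times, and so on. It is equidistributed, because a single pass through $\Gamma_j$ is negligible in length compared with the preceding stage.

**THEOREM 6.** *On the refined grid design, almost every $x$ has the following property. Suppose that a rule is rate optimal at $x$ and gives equal weights to observations taken at the same point. If the errors are i.i.d. with mean zero and $E|\varepsilon_1|\log^+|\varepsilon_1|=\infty$, then (2.2) holds for every $g$.*

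Every symmetric rule gives equal weights to repeated observations. So does every kernel estimate, even if its bandwidth depends on the order of the design.

**EXAMPLE.** Take $m_j=4^j$. Averaging $\tilde g_n$ over the $n!$ orderings of the sample gives exactly $\bar g_n$, and this operation cannot increase $\sum_i w_{ni}^2$. Yet on the refined grid design, with continuous $g$ and i.i.d. centered errors such that $E|\varepsilon_1|\log^+|\varepsilon_1|=\infty$, it turns an estimate that converges almost surely at every $x$ into one that is almost surely unbounded at almost every $x$.

## 3. PROOFS

Lemma 1 is a standard truncation estimate of the type used by Baum and Katz [2]. Lemma 2 adapts the necessity argument of Jamison, Orey and Pruitt [4], who showed that the strong law for weighted means is governed by the number of weights above a given size. The logarithm in Theorems 5 and 6 arises from a count of sample sizes, as in Smythe's strong law [11]. Averaging over a prescribed number of visits to a cell is familiar from forecasting; see [8].

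Put $u_k=2^kE\min(4^{-k}\varepsilon^2,1)$. Split the sums below at $2^k=|\varepsilon|$ and use $J(2^{k+1})\le J(2^k)+1$. This gives

$$\sum_{k\ge0}u_k\le4E|\varepsilon|,\qquad\sum_{k\ge0}J(2^k)u_k\le4E\big[|\varepsilon|(J(|\varepsilon|)+1)\big].\tag{3.1}$$

**LEMMA 1.** *Assume (2.1) and let $\delta>0$. For all large $k$ and any distinct indices $i_1,\dots,i_{2^k}$,*

$$P\Big\{\max_{m\le2^k}|\varepsilon_{i_1}+\dots+\varepsilon_{i_m}|>\delta2^k\Big\}\le(1+4\delta^{-2})u_k.$$

*Proof.* Truncate the errors at $2^k$. This changes one of them with probability at most $u_k$. The truncated variables have variances at most $2^ku_k$. Their means are bounded in modulus by $E|\varepsilon|I_{\{|\varepsilon|>2^k\}}$, which is at most $\delta/2$ for large $k$. Now apply Kolmogorov's inequality. ∎

**LEMMA 2.** *Let the errors be i.i.d. Put $\xi=\varepsilon_1-\varepsilon_2$; for symmetric errors one may take $\xi=\varepsilon_1$ instead. Given $0=n_0<n_1<\cdots$, put $v_i=|w_{n_li}(x)|$ for $n_{l-1}<i\le n_l$. If*

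$$\sum_iP\{v_i|\xi|\ge t\}=\infty\qquad\text{for every }t>0,$$

*then (2.2) holds for every $g$.*

*Proof.* For independent symmetric $\zeta_i$ and any constant $c$,

$$P\Big\{\Big|c+\sum\zeta_i\Big|\ge t\Big\}\ge\tfrac12P\{\max|\zeta_i|\ge t\}.$$

To see this, condition on the moduli and reverse the sign of the largest term. For any variable $W$ with an independent copy $W'$, we also have $P\{|c+W|\ge t\}\ge\frac12P\{|W-W'|\ge2t\}$.

Apply these bounds to the terms of $g_{n_l}(x)$ with $i>n_{l-1}$. Given the earlier errors, the event $\{|g_{n_l}(x)|\ge t\}$ has probability at least

$$\tfrac18\min\Big(1,\sum_{n_{l-1}<i\le n_l}P\{v_i|\xi|\ge2t\}\Big).$$

These numbers have an infinite sum, and Lévy's conditional Borel–Cantelli lemma applies. ∎

We use two more elementary facts. Testing with $g(y)=(r-\|y-x\|)_+$, $0<r\le1$, shows that

$$\sup_{g\in\mathcal L}|Eg_n(x)-g(x)|\le\frac r2\quad\Longrightarrow\quad\sum_{\|x_i-x\|<r}|w_{ni}(x)|\ge\frac12.\tag{3.2}$$

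For $a\ge1$, let $\Pi_a$ be the symmetric law with $|\varepsilon|\le a$ and $P\{|\varepsilon|\ge t\}=1/t$ for $1\le t\le a$. Under this law,

$$E|\varepsilon|=1+\log a,\qquad P\{v|\varepsilon|\ge t\}\ge\min(1,v/t)-1/a\quad(v\ge0,\ t>0).\tag{3.3}$$

*Proof of Theorem 1.* A dense design visits each cube infinitely often, so $|I_k|=2^k$. By Lemma 1, (3.1) and the Borel–Cantelli lemma, the mean of the errors over $I_k$ tends to zero almost surely as $k\to\infty$.

For each $j$ and all large $n$, the cube selected at every $x$ has level at least $j$. Hence the error term tends to zero uniformly in $x$. The remaining term is at most the supremum of $|g(y)-g(x)|$ over $\|y-x\|\le\sqrt p\,2^{-j}$. ∎

*Proof of Theorem 2.* Suppose that the lower limit is zero. Then there are integers $3\le n_1<n_2<\cdots$ such that, for $n=n_s$,

$$b_n\le r/2,\qquad\text{where }r=\tfrac12(4^s\log n)^{-1/p}.$$

Choose at least $4^s\log n$ disjoint open balls of radius $r$ with centers in $A$. Put $v_i=|w_{ni}(z)|$ if $x_i$ lies in the ball with center $z$, and $v_i=0$ if it lies in none. By (3.2), $\sum_i\min(1,v_i)\ge\frac124^s\log n$.

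Let the error law be $\sum_s2^{-s}(\log n_s)^{-1}\Pi_{n_s^2}$, with the remaining mass at zero. By (3.3) it is integrable, and $\sum_iP\{v_i|\varepsilon_i|\ge1\}\to\infty$ along $n_s$. Thus $\max_iv_i|\varepsilon_i|\ge1$ with probability tending to one. Reversing the sign of the maximal term gives

$$P\{\sup_x|g_n(x)-Eg_n(x)|\ge1\}\ge\tfrac12-o(1)$$

along $n_s$, a contradiction.

For the second assertion, let $j$ be the largest integer with $2^{jp+1}\le\frac12\log_2n$. Every cube $C_k$ of level $j$ has $k<2^{jp+1}$, so $2^k\le\sqrt n$. It contains $n2^{-jp}-O(n^{1-\tau})$ design points, which exceeds $\sqrt n$ for large $n$. Hence $b_n\le\sqrt p\,2^{-j}=O((\log n)^{-1/p})$. ∎

The idea of the proof of Theorem 3 is as follows. A symmetric rule cannot tell which points came last, so we may arrange that its heaviest points did. We leave a small hole around $x$ and shrink it in stages. Each stage forces the rule to use a new group of points. An averaging argument then finds one weight size that occurs in many stages, and Lemma 2 applies.

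For a finite nonempty set $X\subset A$, put

$$D_h(X)=\sum_{C\text{ of level }h}\Big|\frac{|X\cap C|}{|X|}-2^{-hp}\Big|.$$

Call $X$ *$h$-uniform* if $D_h(X)\le2^{-h}$. Since $D_h$ is nondecreasing in $h$, an $h$-uniform set is $h'$-uniform for $h'\le h$. Also $D_h(X)\ge1-|X|2^{-hp}$. A design of distinct points is equidistributed if and only if each $D_h$ tends to zero along its initial segments. We shall use the inequality

$$\Big\|\frac a{\|a\|_1}-\frac b{\|b\|_1}\Big\|_1\le\frac{2\|a-b\|_1}{\|b\|_1}\tag{3.4}$$

for nonzero vectors $a$ and $b$.

**LEMMA 3.** *Let $X_1\subset X_2\subset\cdots$ be finite sets with $D_h(X_l)\to0$ for every $h$. Their union can be listed as an equidistributed design having every $X_l$ as an initial segment.*

*Proof.* Necessarily $|X_l|\to\infty$. Choose $h_l\to\infty$ so slowly that

$$D_{h_l}(X_l)+D_{h_l}(X_{l+1})+2^{ph_l}/|X_l|\to0.$$

If a cube of level $h_l$ contains $a$ points of $X_{l+1}\setminus X_l$, label them $1/a,2/a,\dots,1$. List $X_{l+1}\setminus X_l$ by increasing label. When a point with label $\theta$ has been listed, the count in each such cube $C$ is within 1 of $(1-\theta)|X_l\cap C|+\theta|X_{l+1}\cap C|$. By convexity and (3.4), $D_{h_l}$ of the intermediate sets tends to zero uniformly. ∎

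Fix $x$ and the rule of Theorem 3. By symmetry we may write $w(y;X)$ for the weight at $x$ of the point $y$ in the design set $X$. For $r\ge1$, let $U_r$ be the union of the cubes of level $r$ whose closures contain $x$. These are decreasing neighborhoods of $x$ in $A$, and

$$2^{-rp}\le\operatorname{vol}U_r\le2^{1-r}.$$

The next lemma makes the hypothesis of Theorem 3 uniform over the subsets of one countable set. Its last step is a version of Mycielski's construction of independent sets [9]. For the Baire property and the Kuratowski–Ulam theorem, see [5, Section 8].

**LEMMA 4.** *There are sets $Z_0\subset Z_1\subset\cdots\subset A\setminus\{x\}$ with the following properties.*

(a) *$|Z_k|=2^k$, and $Z_k$ has $2^{k-rp}$ points in each cube of level $r$ whenever $rp\le k$.*

(b) *For each $r$ there is $h$ such that every $h$-uniform finite subset $X$ of $Z=\bigcup Z_k$ satisfies*

$$\sum_{y\in X\cap U_r}|w(y;X)|\ge\tfrac12.$$

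*Proof.* Fix $r$ and a continuous $\varphi:A\to[0,1]$ that equals 1 at $x$ and vanishes off $U_r$. Let

$$G_n=\Big\{u\in A^n:\sum_iw_{ni}(x;u)\varphi(u_i)<\tfrac12\Big\}.$$

Let $O_n$ be the largest open set in which the Borel set $G_n$ is comeager. Both sets are invariant under permutations, and their symmetric difference is meager. Call a tuple *regular* if its entries are distinct, differ from $x$, and have no dyadic rational coordinate.

We claim that for some $h$, no regular $h$-uniform tuple of any length $n$ lies in $O_n$. Suppose not. Cover $O_n\setminus G_n$ by closed nowhere dense sets $F_{n,1},F_{n,2},\dots$. We construct $n_1<n_2<\cdots$ and sets $V_l\subset A^{n_l}$, each a product of disjoint open cubes, such that:

- $\overline V_l\subset O_{n_l}\cap(V_{l-1}\times A^{n_l-n_{l-1}})$, the second set being omitted for $l=1$;
- every tuple in $\overline V_l$ is $l$-uniform;
- the projection of $\overline V_l$ to $A^{n_j}$ misses $F_{n_j,i}$ for all $i,j\le l$.

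Given $V_{l-1}$, take $h\ge l$ so large that every $h$-uniform set has more than $n_{l-1}$ points and meets each factor of $V_{l-1}$. Choose a regular $h$-uniform tuple in some $O_n$, and put $n_l=n$. Permute the tuple so that its first entries lie in $V_{l-1}$. By regularity, the first two requirements hold in a neighborhood of this tuple. The third excludes only finitely many closed nowhere dense sets. So $V_l$ exists.

By compactness there is a sequence of distinct points whose first $n_l$ terms lie in $V_l$ for every $l$. These initial segments are $l$-uniform and belong to $G_{n_l}$. Lemma 3 and symmetry give an equidistributed design on which $Eg_{n_l}(x)<\frac12$ for $g=\varphi$ and all $l$. This contradicts the hypothesis and proves the claim.

Let $M_n$ consist of the nonregular $n$-tuples together with the sets $G_n\setminus O_n$ for all $r$. It is meager and invariant under permutations. By the claim, (b) holds if no tuple of distinct points of $Z$ lies in any $M_n$.

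Call a finite set $Y$ *admissible* if, for every tuple $u$ of $l\ge0$ distinct points of $Y$ and every $n\ge\max(l,1)$, the section $\{v:(u,v)\in M_n\}$ is meager in $A^{n-l}$. For $n=l$ this means $u\notin M_n$. The empty set is admissible. By the Kuratowski–Ulam theorem, an admissible set remains admissible after adding any point outside a meager set. We can therefore add points successively in prescribed open sets.

Start with one admissible point. Bisect $A$ repeatedly, taking the coordinate directions in cyclic order, and after each round add a point in the interior of every empty box. The set $Z_k$ obtained after $k$ rounds satisfies (a). ∎

A *chain* is a finite increasing sequence $X^0\subset\dots\subset X^m$ of finite subsets of $Z$. The *entry weight* of $y\in X^i\setminus X^{i-1}$ is $|w(y;X^i)|$. For $j\ge4$ put

$$T(j,r)=Z_{j+r-5}\setminus U_r.$$

These sets increase with $r$.

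**LEMMA 5.** *Given $r,h_0\ge1$, there are $r^+>r$ and numbers $c_j\ge0$ with*

$$\liminf_{H\to\infty}\frac1H\sum_{j=1}^Hc_j\ge\frac1{40}$$

*and the following property. Whenever $c_j>0$, there is a chain of $h_0$-uniform sets, all containing $T(j,r)$ and contained in $T(j,r^+)$, in which at least $c_j2^j$ points have entry weight at least $2^{-j}$.*

*Proof.* Take $h\ge h_0$ as in Lemma 4(b). Choose $r'>\max(r,h)$ so large that $\operatorname{vol}U_{r'}\le2^{-h-2}$ and $S=U_r\setminus U_{r'}$ is nonempty. The set $S$ is a union of $Q$ cubes of level $r'$, which we call *cells*. Put $L=pr'+6$.

*Construction.* For each $b\ge2$ we build a chain, called *block $b$*, from its largest set downward. Start with $Z_{bL}\setminus U_{r'}$ and perform the phases $k=bL,bL-1,\dots,(b-1)L+1$.

At the start of phase $k$, the current set $X$ agrees with $Z_k$ outside $U_r$, misses $U_{r'}$, and has $N=2^{k-pr'}$ points in each cell. The phase has two parts.

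1. While some $y\in X\cap S$ has $|w(y;X)|\ge4/N$, delete one such point and recompute the weights. Stop after at most $N/4$ deletions.
2. In a single step, delete the points of $Z_k\setminus Z_{k-1}$ outside $U_r$, and delete from each cell the points with the largest $|w(y;X)|$ so that $N/2$ remain.

The resulting set satisfies the starting conditions with $k-1$ in place of $k$. When the chain is read upward, the entry weight of a point is its absolute weight just before deletion.

At the start of the phase and throughout part 1, the counts of $X$ in the cubes of level $r'$ differ from those of $Z_k$ by a total of at most

$$2^k\operatorname{vol}U_{r'}+N/4\le2^{k+1}\operatorname{vol}U_{r'}.$$

The same bound with $k-1$ holds for the final set. By (3.4), all sets in the block are $h$-uniform. So in each of them the points in $S$ carry total absolute weight at least $\frac12$.

*Credits.* If part 1 makes $N/4$ deletions, give each of these points the credit $4/N$, for a total of 1.

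Otherwise, just before part 2, all absolute weights in $S$ are below $4/N$ and each cell has more than $3N/4$ points. Part 2 then deletes at least the heaviest third of each cell. It therefore deletes absolute weight at least $\frac16$ from $S$. It deletes at most $QN/2$ points from $S$, so those with absolute weight below $1/(8QN)$ contribute at most $\frac1{16}$. Give each of the others its absolute weight as credit.

In both cases phase $k$ awards total credit at least $\frac1{10}$, and no credit exceeds the corresponding entry weight. Since $QN=2^k\operatorname{vol}S\le2^{k+1-r}$, every credit lies in $[2^{r-k-4},2^{pr'+2-k}]$.

*Counting.* Say that a credit has *rank $j$* if it lies in $[2^{-j},2^{1-j})$. All ranks are at least 5, and rank $j$ can occur in phase $k$ only if

$$j+r-4\le k\le j+pr'+2.\tag{3.5}$$

At most $L$ consecutive phases satisfy (3.5), so they meet at most two blocks. Select a block with the most credits of rank $j$, and denote their number by $c_j2^j$. The sum of all credits of rank $j$ is then at most $4c_j$.

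The phases $L<k\le H+r-4$ award only ranks $j\le H$. Therefore

$$4\sum_{j=1}^Hc_j\ge\frac{H+r-4-L}{10},$$

which gives the lower limit.

If $c_j>0$, keep the phases $k\ge j+r-4$ of the selected block $b$. Their sets contain $Z_{j+r-5}\setminus U_r$. By (3.5), $bL\le j+2L$, so they are contained in $Z_{j+2L}\setminus U_{r'}$. The lemma follows with $r^+=2L+5$. ∎

*Proof of Theorem 3.* Let $s\ge1$ and a finite set $F\subset Z$ be given. Choose $r_1$ with $U_{r_1}\cap F=\emptyset$, and put $K=80\cdot4^s$. Apply Lemma 5 with $h_0=s$ successively to $r_1,\ r_2=r_1^+,\ \dots,\ r_K=r_{K-1}^+$. This gives sequences $c_j^{(1)},\dots,c_j^{(K)}$.

The Cesàro means of $\sum_tc_j^{(t)}$ have lower limit at least $2\cdot4^s$. Hence we can choose $j=j_s$ so large that

$$F\subset T(j,r_1)\qquad\text{and}\qquad\sum_{t=1}^Kc_j^{(t)}\ge4^s.$$

The $t$th chain lies between $T(j,r_t)$ and $T(j,r_t^+)$. So the chains with $c_j^{(t)}>0$ can be joined in order. The result is a chain of $s$-uniform supersets of $F$ in which at least $4^s2^{j_s}$ points have entry weight at least $2^{-j_s}$.

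Do this for $s=1,2,\dots$, starting from $F=\emptyset$ and then taking for $F$ the last set constructed. By Lemma 3, all the resulting sets are initial segments of one equidistributed design of distinct points. Let $n_1<n_2<\cdots$ be their sizes. By symmetry, the entry weights are among the numbers $v_i$ of Lemma 2.

Let $\varepsilon_1$ take the values $\pm s2^{j_s}$ with probability $2^{-s-j_s-1}$ each, and let it be zero otherwise. Then $E|\varepsilon_1|=\sum s2^{-s}<\infty$. For every $s\ge t$,

$$\sum_iP\{v_i|\varepsilon_1|\ge t\}\ge4^s2^{j_s}\cdot2^{-s-j_s}=2^s.$$

The series therefore diverges, and Lemma 2 gives (2.2). ∎

*Proof of Theorem 4.* Regard finite designs as multisets, and call their distinct points *sites*. We first show that for every finite design $X$ and every $\gamma>0$ there is a finite $X'\supset X$ with the following property:

(∗) In every finite design containing $X'$, the observations away from the sites of $X$ have total absolute weight at least $\frac12$, for all $x$ outside a set of measure at most $\gamma$.

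Take a continuous $\varphi:A\to[0,1]$ that vanishes at the sites of $X$ and equals 1 off a set of measure $\gamma/2$. If no $X'$ existed, we could alternately extend the design so as to violate (∗) and append the next term of a dense sequence. On the resulting dense design, with $g=\varphi$, we would have $|Eg_n-g|>\frac12$ on a set of measure greater than $\gamma/2$ for infinitely many $n$. This contradicts convergence almost everywhere.

Now build the design in stages $s=1,2,\dots$. At stage $s$, append the $s$th term of a dense sequence, and call the current design $X_0$. With $\gamma=2^{-s}$ and $K=4^s$, use (∗) to choose $X_t=X_{t-1}'$ for $t=1,\dots,K$. Then choose $L=L_s$ with $2^L\ge8s|X_K|$.

For $t=1,\dots,K$, first append $X_t\setminus X_{t-1}$. Then, $L$ times in succession, double the number of observations at each site of $X_t$ that is not a site of $X_{t-1}$. Let the $n_l$ in Lemma 2 be the ends of all the appended groups.

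After each doubling, the design contains $X_t$ and has the same sites as $X_t$. By (∗) and symmetry, the newly added observations satisfy $\sum v_i\ge\frac14$ for all $x$ outside a set of measure at most $\gamma$. Call the doubling *good for $x$* when this inequality holds. A doubling adds at most $2^L|X_K|$ observations. So by (3.3), under the law $\Pi_{4^L}$ a good doubling satisfies

$$\sum P\{v_i|\varepsilon|\ge s\}\ge\frac1{4s}-2^{-L}|X_K|\ge\frac1{8s}.$$

By Markov's inequality, at least half of the $KL$ doublings are good for all $x$ outside a set of measure at most $2^{1-s}$. For almost every $x$ this holds at all large stages.

Let the error law be $\sum_s2^{-s}L_s^{-1}\Pi_{4^{L_s}}$, with the remaining mass at zero. It is integrable by (3.3). For almost every $x$ and all large $s$,

$$\sum_iP\{v_i|\varepsilon_1|\ge s\}\ge\frac{2^{-s}}{L_s}\cdot\frac{4^sL_s}2\cdot\frac1{8s}=\frac{2^s}{16s}.$$

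The right side tends to infinity, so Lemma 2 applies. ∎

*Proof of Theorem 5.* Since the design is dense, $j_n\to\infty$, and the bias of both estimates tends to zero. Let $S_{j,m}$ be the sum of the errors at the first $m$ visits to the closed ball of radius $2^{-j}$ about $x$. Lemma 1 and $\sum_ju_{k_j}<\infty$ give $S_{j,m_j}/m_j\to0$ almost surely. This proves (i).

If $|S_{j,m}|>2\delta m$ for some $m\ge m_j$, then $\max_{m\le2^k}|S_{j,m}|>\delta2^k$ for some $k\ge k_j$. By Lemma 1, the sum of the probabilities of these events over large $j$ is at most a constant times

$$\sum_j\sum_{k\ge k_j}u_k=\sum_kJ(2^k)u_k.$$

Now (ii) follows from (3.1) and the Borel–Cantelli lemma.

For (iii), put $j=j_n$. Both rules have $R_n(x)\le2\cdot4^{-j}$. With $r=2^{-j-1}$ we have $N_n(x,r)<4^{j+1}$. By (3.2) and the Cauchy–Schwarz inequality, any weight vector has either maximal squared bias above $r^2/4$ or $\sum_i w_{ni}^2\ge4^{-j-2}$. Hence $R_n^*(x)\ge4^{-j}/16$. If $j_n$ is undefined, then $R_n(x)=1$, and (3.2) with $r=1$ gives $R_n^*(x)\ge\frac14$. Finally, $J(t)=1+\lfloor\log_4t\rfloor$ for $t\ge1$. ∎

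*Proof of Theorem 6.* For $0<\kappa<\frac12$, call $j$ *$\kappa$-good* if $x$ is within $\kappa2^{-j}$ of a point $y_j\in\Gamma_j$. This means that $2^jx$ modulo 1 is within $\kappa$ of $(\frac12,\dots,\frac12)$. By the ergodic theorem for the doubling map, almost every $x$ has a positive density of $\kappa$-good $j$ for every rational $\kappa$. Fix such an $x$.

Suppose that $R_n(x)\le C^2R_n^*(x)$ for large $n$, with $C\ge1$. Take a rational $\kappa\le1/(16C)$. Let $j$ be large and $\kappa$-good, and let $n$ be the time of the $m$th visit to $y_j$, where $8^j\le m\le16^j$. Averaging the observations at $y_j$ shows that

$$R_n^*(x)\le\kappa^24^{-j}+1/m\le2\kappa^24^{-j}.$$

The maximal bias of the rule at $x$ is therefore at most $2^{-j-3}$.

Every other point of $\Gamma_1\cup\dots\cup\Gamma_j$ is at distance at least $2^{-j-1}$ from $y_j$, and hence more than $2^{-j-2}$ from $x$. By (3.2), the observations at $y_j$ carry total absolute weight at least $\frac12$. Their weights are equal, so $|w_{nn}(x)|\ge1/(2m)$.

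For large $m$, there are at least $c\log m$ good values of $j$ with $8^j\le m\le16^j$, where $c>0$. The variable $\xi=\varepsilon_1-\varepsilon_2$ also has $E|\xi|\log^+|\xi|=\infty$. Thus, for some $m_0$ and every $t>0$,

$$\sum_nP\{|w_{nn}(x)|\,|\xi|\ge t\}\ge c\sum_{m\ge m_0}(\log m)\,P\{|\xi|\ge2tm\}=\infty.$$

Lemma 2 with $n_l=l$ completes the proof. ∎
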